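# LIPSCHITZIAN SOLUTIONS OF PERTURBED NONLINEAR PROGRAMS: A NECESSARY AND SUFFICIENT EXCHANGE PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonlinear program with an arbitrary closed constraint set, whose data and their first derivatives are locally Lipschitzian. We prove that a local minimizer remains unique and is Lipschitzian, jointly in the parameter and in a linear perturbation of the objective, if and only if two conditions hold: uniform quadratic growth, and a four-point exchange property of the feasible sets. Neither a constraint qualification nor weak convexity is presupposed. The theorem of Cornet and Vial follows as a special case. For weakly convex sets, under an error bound, we also deduce a first order sufficient condition which extends the constant rank condition beyond polyhedra.

**Key words.** stability, nonlinear programming, exchange property, weak convexity

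**AMS subject classifications.** 90C31, 90C30, 49J53

## 1. Introduction

This paper determines what must be required of the constraints of a nonlinear program for its solution to be a Lipschitzian function of the data. Let $U$ be open in $\mathbb R^n$, let $P$ be a metric space, let $Q$ be closed in $\mathbb R^m$, and let $f$ and $g$ map $U\times P$ to $\mathbb R$ and $\mathbb R^m$. For $\alpha\in P$ and $v\in\mathbb R^n$ we study

$$P(\alpha,v)\qquad \begin{array}{ll}\text{minimize}& f(x,\alpha)-\langle v,x\rangle,\\ \text{subject to}& x\in X(\alpha)=\{x\in U\mid g(x,\alpha)\in Q\}.\end{array}$$

Cornet and Vial (1986) proved that the local minimizer and its multiplier are unique and Lipschitzian when the gradients of all the components of $g$ are independent, $Q$ is weakly convex, and a strong second order condition dominates the curvature of $Q$. Their result covers the linear term, since $v$ can be made part of the parameter.

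We replace these hypotheses by conditions which are necessary and sufficient for the conclusion on the minimizer. Independence of the gradients gives way to a property of the following kind. Let $x\in X(\alpha)$ and $y\in X(\beta)$. Then $x$ can be moved into $X(\beta)$, and $y$ into $X(\alpha)$, by displacements of order $d(\alpha,\beta)$ which are *opposite to each other* up to a second order error. A directional version of this property, together with uniform quadratic growth, characterizes Lipschitzian minimizers. The property involves no multipliers or normal cones, and the objective enters it only through its gradient at the reference point.

The closest earlier results are the characterizations of *full stability*. Levy, Poliquin and Rockafellar (2000) gave one in terms of coderivatives. Mordukhovich and Nghia (2014), (2016) gave one in terms of a second order condition and the pseudo-Lipschitz behavior of the graph of the normal cone to $X(\alpha)$; see also Mordukhovich, Nghia and Rockafellar (2015). Benko and Rockafellar (2026) use a bound on the graphical derivatives of the solution mapping itself. All these results involve prox-regularity, a directional form of weak convexity. They also presuppose a basic constraint qualification, which here means that $X(\cdot)$ is pseudo-Lipschitzian. Our theorem needs neither, and without them the normal cone criterion ceases to be necessary (Remark 1). Joint stability of solutions and multipliers is a stronger property, for which we refer to Benko and Rockafellar (2024) and Gfrerer and Outrata (2026).

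As for explicit conditions, Robinson (1982) showed that the Mangasarian–Fromovitz condition cannot replace independence. For finitely many equalities and inequalities it is enough to add a constant rank condition; see Liu (1995), Ralph and Dempe (1995), Lu (2010) and, for projections on polyhedra, Bednarczuk and Rutkowski (2019). Klatte and Kummer (2005) analyze canonical perturbations of such programs. For nonpolyhedral sets the usual assumptions are cone reducibility and nondegeneracy (Bonnans and Shapiro (2000)). Corollaries 2.5 and 2.6 extend nondegeneracy and constant rank respectively.

Several ideas are borrowed. Comparing two minimizers by trading displacements between them is familiar from Topkis (1978) and from the exchange axiom of discrete convex analysis (Murota (2003)), whence our terminology. The equivalence between uniform growth and Lipschitzian dependence on $v$ alone is known (Drusvyatskiy and Lewis (2013)). The main new step is the converse of the trading argument: by convex duality, Lipschitzian dependence produces the displacements.

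The results are stated and discussed in § 2 and proved in § 3.

## 2. The main theorem and its consequences

Norms are Euclidean, $d_A$ is the distance to a set $A$, $s^+=\max\{s,0\}$, and $M^*$ is the transpose of a matrix $M$. The symbols $\nabla$, $D$, $D^2$ denote derivatives in $x$.

We write $N_A(x)$ for the limiting normal cone (Rockafellar and Wets (1998)). It contains the *regular* normals, that is, the vectors $\nu$ with $\langle\nu,y-x\rangle\le o(\|y-x\|)$ for $y\in A$. Each of its elements is a limit of proximal, hence regular, normals at nearby points. The set $A$ is *weakly convex* with constant $\rho$ at one of its points if, for all $x,y\in A$ near that point,

$$\langle\nu,y-x\rangle\le\frac\rho2\|\nu\|\,\|y-x\|^2\quad\text{for all }\nu\in N_A(x).\tag{2.1}$$

In this case $N_A$ is locally Clarke's normal cone, which is the cone used by Cornet and Vial.

*Assumptions B.0.*

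(i) $U\subset\mathbb R^n$ is open, $(P,d)$ is a metric space, $Q\subset\mathbb R^m$ is closed, and $x^0\in X(\alpha^0)$.

(ii) $f$ and $g$ are differentiable in $x$, and $f,g,\nabla f,Dg$ are locally Lipschitzian on $U\times P$.

We put $y^0=g(x^0,\alpha^0)$ and $\nu^0=-\nabla f(x^0,\alpha^0)$. The letter $B$ always denotes a closed ball of positive radius, centered at $x^0$ and contained in $U$.

**DEFINITION 1.** The point $x^0$ is a *Lipschitzian minimizer* if there are a ball $B$, a neighborhood $W$ of $(\alpha^0,0)$ and a Lipschitzian mapping $x(\cdot):W\to B$ such that $x(\alpha^0,0)=x^0$ and, for all $(\alpha,v)\in W$, $x(\alpha,v)$ is the unique minimizer of $P(\alpha,v)$ in $B$.

This is full stability. For two parameters $\alpha,\beta$ and four points $x,y,x',y'$ we use throughout the abbreviations

$$d=d(\alpha,\beta),\quad r=\|x-y\|,\quad w=x+y-x'-y',\quad t=\max\{\|x'-x\|,\|y'-y\|\}.$$

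**DEFINITION 2.** The constraints have the *exchange property* if there is $K>0$ such that, for all $\alpha,\beta$ near $\alpha^0$ and all $x\in X(\alpha)$, $y\in X(\beta)$ near $x^0$, one can choose $x'\in X(\beta)$ and $y'\in X(\alpha)$ with

$$t\le Kd,\qquad \|w\|\le Kd(r+d).\tag{2.2}$$

They have the exchange property *in the direction* $\nu\in\mathbb R^n$ if, for some constants $\delta,K>0$, the choice can be made so that $x',y'\to x^0$ as $(x,y,\alpha,\beta)\to(x^0,x^0,\alpha^0,\alpha^0)$ and, in place of (2.2),

$$\langle\nu,w\rangle+\delta\|w\|+\delta(t-Kd)^+\le Kd(r+d).\tag{2.3}$$

Thus (2.3) tolerates a violation of (2.2) if it is paid for by progress in the direction $\nu$. After a change of constants, the exchange property is the case $\nu=0$, and it implies the property in every direction.

*Assumption B.1.* The constraints have the exchange property in the direction $\nu^0$.

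*Assumption B.2 (uniform quadratic growth).* There are $c>0$, a ball $B$, a neighborhood $W$ of $(\alpha^0,0)$ and points $x(\alpha,v)\in X(\alpha)\cap B$, for $(\alpha,v)\in W$, with the following properties. The mapping $x(\cdot)$ is continuous at $(\alpha^0,0)$, where its value is $x^0$, and each $x=x(\alpha,v)$ satisfies

$$f(y,\alpha)\ge f(x,\alpha)+\langle v,y-x\rangle+c\|y-x\|^2\quad\text{for all }y\in X(\alpha)\cap B.\tag{2.4}$$

**THEOREM 2.1.** *Assume* (B.0). *Then $x^0$ is a Lipschitzian minimizer if and only if* (B.1) *and* (B.2) *hold.*

*Remark 1.* Let $n=1$, $P=\mathbb R$, $x^0=\alpha^0=0$, $f(x,\alpha)=x$, $g(x,\alpha)=(x,x^2-|\alpha|)$ and $Q=\{0,1,\frac12,\frac13,\dots\}\times(-\mathbb R_+)$. The minimizer is $0$ whenever $|v|<1$, and (2.3) holds with $\nu=-1$, $\delta=\frac12$, $x'=y'=0$.

On the other hand, $1/k$ is an isolated point of $X(1/k^2)$, so $-1$ is a normal there, while $X(0)=\{0\}$. Hence neither $X(\cdot)$ nor the graph of its normal cone is pseudo-Lipschitzian at the reference point.

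*Remark 2.* Assumptions (B.0) persist when $d$ is replaced by $d^\theta$, $0<\theta\le1$. The theorem therefore also characterizes solutions which are Lipschitzian in $v$ and Hölderian of order $\theta$ in $\alpha$. If $X(\cdot)$ is pseudo-Lipschitzian, (2.2) is automatic for $d^{1/2}$. This gives the classical exponent $\frac12$.

The theorem rests on an exact statement, which needs no smoothness and loses nothing in the Lipschitz constant.

**PROPOSITION 2.2.** *Let $\varphi,\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, with $\varphi(x)/\|x\|$ and $\psi(x)/\|x\|$ tending to $+\infty$ as $\|x\|\to\infty$. Let $\delta>0$ and $\ell\ge0$. Suppose that $\varphi-\langle v,\cdot\rangle$ and $\psi-\langle v,\cdot\rangle$ have unique minimizers $x_\varphi(v)$ and $x_\psi(v)$ for $\|v\|\le2\delta$.*

(a) *If $\|x_\varphi(v)-x_\psi(v)\|\le\ell$ for $\|v\|\le2\delta$, then for all $x\in\operatorname{dom}\varphi$ and $y\in\operatorname{dom}\psi$ there are $x',y'$ with*

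$$\psi(x')+\varphi(y')+\delta\|w\|+\delta(t-\ell)^+\le\varphi(x)+\psi(y).\tag{2.5}$$

(b) *Conversely, the conclusion of* (a) *implies that $\|x_\varphi(v)-x_\psi(v)\|\le\ell$ for $\|v\|\le\delta$.*

Our first application concerns projections. Cornet and Vial treated a fixed set, whereas here the set moves. Let $\pi_A(z)$ be the set of points of $A$ nearest to $z$.

**COROLLARY 2.3.** (a) *Assume* (B.0). *The mapping $(z,\alpha)\mapsto\pi_{X(\alpha)}(z)$ is single-valued and Lipschitzian near $(x^0,\alpha^0)$ if and only if the following three conditions hold:*

(i) *$d_{X(\alpha)}(x^0)\to0$ as $\alpha\to\alpha^0$;*

(ii) *for $\alpha$ near $\alpha^0$, the sets $X(\alpha)$ satisfy* (2.1) *with a common constant on a common neighborhood of $x^0$;*

(iii) *the constraints have the exchange property.*

(b) *Let $C,C'\subset\mathbb R^n$ be nonempty, closed and convex. Then $\|\pi_C(z)-\pi_{C'}(z)\|\le\ell$ for all $z$ if and only if, for all $x\in C$ and $y\in C'$, there is $u$ with $\|u\|\le\ell$, $x+u\in C'$ and $y-u\in C$.*

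We turn to conditions on the data. A *multiplier* of $P(\alpha,v)$ at $x\in X(\alpha)$ is a vector $\lambda\in N_Q(g(x,\alpha))$ with $\nabla f(x,\alpha)+Dg(x,\alpha)^*\lambda=v$. We shall use the following error bound.

*Assumption C.1.* There is $\kappa>0$ such that $d_{X(\alpha)}(x)\le\kappa\,d_Q(g(x,\alpha))$ for all $(x,\alpha)$ near $(x^0,\alpha^0)$.

By Lemma 3.3, it follows from the generalized Mangasarian–Fromovitz condition

$$\lambda\in N_Q(y^0),\quad Dg(x^0,\alpha^0)^*\lambda=0\quad\Longrightarrow\quad\lambda=0.\tag{2.6}$$

Under (C.1), the exchange property is equivalent to the existence, for some $K$ and all $x,y,\alpha,\beta$ as in Definition 2, of a single vector $u$ with

$$\|u\|\le Kd,\qquad d_Q(g(x+u,\beta))+d_Q(g(y-u,\alpha))\le Kd(r+d).\tag{2.7}$$

Indeed, given (2.2), take $u=x'-x$, so that $y-u=y'+w$. Given (2.7), project $x+u$ on $X(\beta)$ and $y-u$ on $X(\alpha)$.

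**COROLLARY 2.4.** *Assume* (B.0) *and* (C.1), *and let $D^2f$, $D^2g$ exist and be continuous on $U\times P$. Let $Q=\{0\}^{m_0}\times C_1\times\dots\times C_p$ and, accordingly, $g=(g_0,\dots,g_p)$, where $C_j$ is weakly convex with constant $\rho_j$ at $g_j(x^0,\alpha^0)$. Suppose that $P(\alpha^0,0)$ has a multiplier at $x^0$ and that, with derivatives taken at $(x^0,\alpha^0)$:*

(C.2) *for every such multiplier $\lambda$ with $\|\lambda\|\le\kappa\|\nu^0\|$, and every $h\ne0$ with $Dg_0h=0$ and $\langle\lambda_j,Dg_jh\rangle=0$ for $j=1,\dots,p$,*

$$\big\langle D^2(f+\langle\lambda,g\rangle)h,h\big\rangle>\sum_{j=1}^p\rho_j\|\lambda_j\|\,\|Dg_jh\|^2.$$

*Then* (B.2) *holds, with $x(\alpha,v)$ the only point of $B$ at which $P(\alpha,v)$ has a multiplier. Consequently, $x^0$ is a Lipschitzian minimizer if and only if* (B.1) *holds.*

The objective $\frac12\|x-x^0\|^2$ always satisfies (C.2), with $\nu^0=0$. In this framework, therefore, the exchange property is the weakest condition on the constraints under which (C.2) yields a Lipschitzian minimizer for every objective.

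The last two corollaries give first order criteria for the exchange property. In the first, $Q$ is any closed set. It uses Lipschitzian vector fields tangent to $Q$, as in the stratification theory of Mostowski (1985).

**COROLLARY 2.5.** *Assume* (B.0). *Let $V$ be a Lipschitzian mapping from a neighborhood of $y^0$ to the $m\times q$ matrices, $q\ge0$, such that:*

(i) *$V(z)^*\lambda=0$ for all $z\in Q$ near $y^0$ and all $\lambda\in N_Q(z)$;*

(ii) *the matrix $[Dg(x^0,\alpha^0),\,V(y^0)]$ has rank $m$.*

*Then* (C.1) *and the exchange property hold. If* (B.2) *also holds, then $x^0$ is a Lipschitzian minimizer, and near $(\alpha^0,0)$ the multiplier at $x(\alpha,v)$ exists, is unique and is Lipschitzian.*

*Remark 3.* Theorem 2.1 of Cornet and Vial follows from Corollary 2.5 with $q=0$ and Corollary 2.4 with $p=1$. Their assumption (A.1) is (ii), and (A.2) is the weak convexity of $C_1$. A vector $h$ as in (C.2) is orthogonal to $\nabla f(x^0,\alpha^0)$, so their (A.3) bounds the left side of (C.2) below by $c\|h\|^2$. Their (A.4), namely $c>\rho_1\|\lambda_1\|\,\|Dg_1\|^2$, then gives (C.2).

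For a $C^2$-cone reducible set, one can take for $V$ the coordinate fields along the kernel of the reduction. Condition (ii) is then nondegeneracy.

In the second criterion the multipliers need not be unique. Call a set $G$ of unit vectors of $\mathbb R^m$ *generating* if there is $M$ such that, for $z\in Q$ near $y^0$, every $\lambda\in N_Q(z)$ is a finite sum $\sum c_i\mu_i$ with $\mu_i\in G\cap N_Q(z)$, $c_i\ge0$ and $\sum c_i\le M\|\lambda\|$.

**COROLLARY 2.6.** *Assume* (B.0) *and* (C.1). *Let $Q$ be weakly convex at $y^0$ and let $G$ be generating. Suppose that there is $K$ such that:*

(C.3) *for all $\alpha,\beta$ near $\alpha^0$, all $x\in X(\alpha)$ near $x^0$, and all $\mu_1,\dots,\mu_k\in G$ for which the vectors $Dg(x,\alpha)^*\mu_i$ are independent, the system*

$$\langle\mu_i,\;g(x,\beta)-g(x,\alpha)+Dg(x,\alpha)u\rangle=0,\qquad i=1,\dots,k,$$

*has a solution with $\|u\|\le Kd(\alpha,\beta)$.*

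*Then the exchange property holds. Hence $x^0$ is a Lipschitzian minimizer if and only if* (B.2) *holds.*

For equalities and inequalities, let $G$ consist of the coordinate vectors of the active constraints and their opposites. Under the constant rank condition, a family of active gradients which is independent at a nearby point is independent at $(x^0,\alpha^0)$. It is then uniformly independent, and (C.3) follows.

*Remark 4.* Here is a degenerate nonpolyhedral case. Let $1\le n<m$ and $m\ge3$, and identify $\mathbb R^n\subset\mathbb R^m$ with the polynomials of degree less than $n$ and less than $m$. Let $Q$ be the cone of polynomials that are nonnegative on $[0,1]$, let $P=\mathbb R^m$, and let $g(x,\alpha)=x-\alpha$. At $x^0=\alpha^0=0$ nondegeneracy fails, since $Q$ is pointed and $n<m$.

Nevertheless Corollary 2.6 applies at every feasible point. The cone $N_Q(z)$ is generated by the negatives of the evaluations at the zeros of $z$ in $[0,1]$. Testing a normal on the constant polynomial $1$ shows that (2.6) holds and that the normalized negative evaluations form a generating set.

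A family as in (C.3) corresponds to $k\le n$ distinct nodes $s_i$. For $u$ one can take the remainder of $\beta-\alpha$ on division by $\prod(s-s_i)$. Its norm is at most a constant times $\|\beta-\alpha\|$, uniformly in the nodes. By Corollary 2.4, the minimizer of any strongly convex $C^2$ function over the polynomials $x$ with $x\ge\alpha$ on $[0,1]$ is thus locally Lipschitzian in $\alpha$.

*Remark 5.* The exchange property is not determined by the gradients of the constraints. For integers $a,b\ge1$, consider at the origin the following variant of Robinson's example:

$$X(\alpha)=\{x\in\mathbb R^2\mid x_2\ge0,\ \ x_2\ge\alpha_1^ax_1+\alpha_1^b\alpha_2\},\qquad\alpha\in\mathbb R^2.$$

The gradients do not depend on $b$, (2.6) holds, and the constant rank condition fails.

If $b\ge a$, then $X(\alpha)$ is the image of $\mathbb R\times\mathbb R_+$ under
$$T_\alpha(s,h)=\big(s-\alpha_1^{b-a}\alpha_2,\ h+(\alpha_1^as)^+\big).$$
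Locally, $T_\alpha-T_\beta$ has size and Lipschitz constant $O(d)$, and $\|T_\alpha^{-1}x-T_\beta^{-1}y\|=O(r+d)$. So (2.2) holds with $x'=T_\beta T_\alpha^{-1}x$ and $y'=T_\alpha T_\beta^{-1}y$.

If $b<a$, take $f=x_2+\frac12x_1^2$, which satisfies (C.2). For $\alpha_1>0$ and $0\le\alpha_2\le\alpha_1^{2a-b}$, the minimizer has $x_1=-\alpha_2/\alpha_1^{a-b}$. It is not Lipschitzian, so the exchange property fails.

## 3. Proofs

We first prove Proposition 2.2 and one estimate, which together give the theorem. Two further lemmas then lead to the corollaries. We denote by $L$ a common Lipschitz constant of $f,g,\nabla f,Dg$ near $(x^0,\alpha^0)$, for the distance $\|x-y\|+d(\alpha,\beta)$.

*Proof of Proposition 2.2.* (a) The conjugate $\varphi^*(v)=\sup_x\{\langle v,x\rangle-\varphi(x)\}$ is finite and convex, and the supremum is attained. Let $\|v\|\le2\delta$ and $e\in\mathbb R^n$, and let $x_s$ attain the supremum at $v+se$, where $s>0$. Then

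$$\langle e,x_\varphi(v)\rangle\le\frac{\varphi^*(v+se)-\varphi^*(v)}s\le\langle e,x_s\rangle .$$

As $s\to0$, the points $x_s$ stay bounded and their cluster points minimize $\varphi-\langle v,\cdot\rangle$. Hence $x_s\to x_\varphi(v)$, and $\varphi^*$ is differentiable at $v$ with gradient $x_\varphi(v)$. The same holds for $\psi$. It follows that $\Delta=\varphi^*-\psi^*$ is $\ell$-Lipschitzian on the ball $\|v\|\le2\delta$.

Fix $x$ and $y$, and let $(x',y')$ minimize the function

$$(x',y')\mapsto\psi^{**}(x')+\varphi^{**}(y')+\delta\|w\|+\delta(t-\ell)^+,$$

which is proper, convex, lower semicontinuous and coercive. Its last two terms are finite everywhere, so the sum and chain rules of convex analysis apply. They give $\xi,\eta_1,\eta_2\in\mathbb R^n$ and $\theta\in[0,\delta]$ with

$$\|\xi\|\le\delta,\qquad\langle\xi,w\rangle=\delta\|w\|,\qquad\theta(t-\ell)=\delta(t-\ell)^+,$$

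$$\|\eta_1\|+\|\eta_2\|\le\theta,\qquad\langle\eta_1,x'-x\rangle+\langle\eta_2,y'-y\rangle=\theta t,$$

$$v_1:=\xi-\eta_1\in\partial\psi^{**}(x'),\qquad v_2:=\xi-\eta_2\in\partial\varphi^{**}(y').$$

Since $\|v_1\|\le2\delta$, we have $x'\in\partial\psi^*(v_1)=\{x_\psi(v_1)\}$. Likewise $y'=x_\varphi(v_2)$. The two points are thus minimizers for the original functions, and

$$\psi(x')=\langle v_1,x'\rangle-\psi^*(v_1),\qquad\varphi(y')=\langle v_2,y'\rangle-\varphi^*(v_2).$$

We also have $\varphi(x)\ge\langle v_1,x\rangle-\varphi^*(v_1)$ and $\psi(y)\ge\langle v_2,y\rangle-\psi^*(v_2)$. Subtracting, and using $\|v_1-v_2\|\le\theta$, we obtain

$$\begin{aligned}\psi(x')+\varphi(y')-\varphi(x)-\psi(y)&\le\langle v_1,x'-x\rangle+\langle v_2,y'-y\rangle+\Delta(v_1)-\Delta(v_2)\\&\le-\delta\|w\|-\theta t+\theta\ell .\end{aligned}$$

This is (2.5).

(b) Let $\|v\|\le\delta$, $x=x_\varphi(v)$ and $y=x_\psi(v)$. Inequality (2.5) can be written

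$$\begin{aligned}&[\varphi(y')-\varphi(x)-\langle v,y'-x\rangle]+[\psi(x')-\psi(y)-\langle v,x'-y\rangle]\\&\qquad+[\delta\|w\|-\langle v,w\rangle]+\delta(t-\ell)^+\le0 .\end{aligned}$$

The four terms are nonnegative, so all of them vanish. Uniqueness gives $y'=x$ and $x'=y$, whence $\|x-y\|=t\le\ell$. ∎

From now on (B.0) is assumed, and we write

$$\Gamma=f(x',\beta)+f(y',\alpha)-f(x,\alpha)-f(y,\beta).$$

**LEMMA 3.1.** *Let $K,\varepsilon>0$ and put $E=(t-Kd)^+$. There is $K'$ such that, for all $x,y,x',y'$ near $x^0$ and all $\alpha,\beta$ near $\alpha^0$,*

$$|\Gamma-\langle\nu^0,w\rangle|\le\varepsilon(\|w\|+E)+K'd(r+d).$$

*Proof.* Write $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, where

$$\Gamma_1=f(x',\beta)-f(x,\beta),\qquad\Gamma_2=f(y',\alpha)-f(y,\alpha),$$
$$\Gamma_3=[f(x,\beta)-f(x,\alpha)]-[f(y,\beta)-f(y,\alpha)].$$

The mean value theorem gives $|\Gamma_3|\le Ldr$ and

$$|\Gamma_1-\langle\nabla f(x,\alpha),x'-x\rangle|\le Lt(t+d),\qquad|\Gamma_2-\langle\nabla f(x,\alpha),y'-y\rangle|\le Lt(t+r).$$

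Therefore

$$|\Gamma-\langle\nu^0,w\rangle|\le\|\nabla f(x,\alpha)+\nu^0\|\,\|w\|+Ldr+Lt(2t+r+d).$$

Using $t\le Kd+E$ twice, we get

$$t(2t+r+d)\le E(2t+r+d+2Kd)+Kd\,(r+d+2Kd).$$

The coefficients of $\|w\|$ and of $E$ tend to $0$ as the points tend to $x^0$ and the parameters to $\alpha^0$. The lemma follows. ∎

*Proof of Theorem 2.1. Sufficiency.* Assume (B.1) and (B.2). Adding the inequalities (2.4) for $(\alpha,v)$ and $(\alpha,v')$ gives

$$\|x(\alpha,v)-x(\alpha,v')\|\le\|v-v'\|/(2c).\tag{3.1}$$

Let $\delta,K$ be the constants of (B.1). Take $x=x(\alpha,v)$ and $y=x(\beta,v)$, and choose $x',y'$ as in (2.3). When $(\alpha,v)$ and $(\beta,v)$ tend to $(\alpha^0,0)$, all four points tend to $x^0$. After shrinking $W$ to a product neighborhood, we may thus suppose that they lie in $B$, that $r+d\le1$, that $\|v\|\le\delta/2$, and that Lemma 3.1 applies with $\varepsilon=\delta/2$.

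Since $y'\in X(\alpha)$ and $x'\in X(\beta)$, two applications of (2.4) yield

$$\begin{aligned}c\|y'-x\|^2+c\|x'-y\|^2&\le\Gamma+\langle v,w\rangle\\&\le\langle\nu^0,w\rangle+\delta\|w\|+\tfrac\delta2E+K'd(r+d).\end{aligned}$$

With $K''=K+K'$, (2.3) then gives

$$c\|y'-x\|^2+\tfrac\delta2E\le K''d(r+d).$$

Consequently

$$\begin{aligned}r\le\|y'-x\|+Kd+E&\le\Big(\frac{K''}c\,d(r+d)\Big)^{1/2}+\Big(K+\frac{2K''}\delta\Big)d\\&\le\frac{r+d}2+\Big(\frac{K''}{2c}+K+\frac{2K''}\delta\Big)d .\end{aligned}$$

So $r$ is at most a constant times $d$. Together with (3.1), this shows that $x(\cdot)$ is Lipschitzian. Uniqueness of the minimizer follows from (2.4).

*Necessity.* Let $B$, of radius $R$, and $x(\cdot)$ be as in Definition 1. We may suppose that $W=V'\times\{v\mid\|v\|\le2\delta\}$ and that $x(\cdot)$ has Lipschitz constant $k>0$. For $\alpha\in V'$, let $\varphi_\alpha$ equal $f(\cdot,\alpha)$ on the nonempty compact set $X(\alpha)\cap B$, and $+\infty$ elsewhere.

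We obtain (B.2) by the usual conjugacy argument. Let $\|v\|\le\delta$, $x=x(\alpha,v)$ and $y\in X(\alpha)\cap B$. Put $\tau=\min\{1/(2k),\delta/(2R)\}$ and $v'=v+\tau(y-x)$. Then $\|v'\|\le2\delta$ and

$$\varphi_\alpha^*(v')\le\varphi_\alpha^*(v)+\langle x(\alpha,v'),v'-v\rangle\le\langle v',x\rangle-f(x,\alpha)+k\tau^2\|y-x\|^2.$$

Since $f(y,\alpha)\ge\langle v',y\rangle-\varphi^*_\alpha(v')$, inequality (2.4) holds with $c=\tau/2$.

For (B.1), let $\alpha,\beta\in V'$, $x\in X(\alpha)\cap B$ and $y\in X(\beta)\cap B$. Apply Proposition 2.2(a) with $\varphi=\varphi_\alpha$, $\psi=\varphi_\beta$ and $\ell=kd$. It provides $x'\in X(\beta)\cap B$ and $y'\in X(\alpha)\cap B$ such that

$$\Gamma+\delta\|w\|+\delta(t-kd)^+\le0.\tag{3.2}$$

As $x(\alpha,0)$ and $x(\beta,0)$ are minimizers in $B$, this implies

$$\delta(t-kd)^+\le f(x,\alpha)+f(y,\beta)-f(x(\alpha,0),\alpha)-f(x(\beta,0),\beta).$$

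The right side tends to $0$ as $(x,y,\alpha,\beta)\to(x^0,x^0,\alpha^0,\alpha^0)$. Hence $t\to0$ and $x',y'\to x^0$. Lemma 3.1, with $K=k$ and $\varepsilon=\delta/2$, now turns (3.2) into

$$\langle\nu^0,w\rangle+\tfrac\delta2\|w\|+\tfrac\delta2(t-kd)^+\le K'd(r+d).$$

Thus (2.3) holds with the constants $\delta/2$ and $\max\{k,K'\}$. ∎

The next two lemmas are standard in substance. We prove them in the form needed here.

**LEMMA 3.2.** *Suppose that $d_{X(\alpha)}(x^0)\to0$ as $\alpha\to\alpha^0$, and that $\nu^0\in N_{X(\alpha^0)}(x^0)$. Suppose also that there is $c>0$ such that*

$$f(y,\alpha)\ge f(x,\alpha)+\langle\nabla f(x,\alpha)+\nu,y-x\rangle+c\|y-x\|^2\tag{3.3}$$

*whenever $x,y\in X(\alpha)$, $\nu\in N_{X(\alpha)}(x)$ and $(x,y,\alpha,\nu)$ is near $(x^0,x^0,\alpha^0,\nu^0)$. Then* (B.2) *holds, and $x(\alpha,v)$ is the only $x\in X(\alpha)\cap B$ with $v-\nabla f(x,\alpha)\in N_{X(\alpha)}(x)$.*

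*Proof.* Call a point with the last property stationary. If $B$ and $W$ are small enough, (3.3) shows that every stationary point in $B$ satisfies (2.4). So there is at most one, and $x^0$ is the unique minimizer of $P(\alpha^0,0)$ in $B$.

For $\alpha$ near $\alpha^0$, the compact set $X(\alpha)\cap B$ is nonempty, and $P(\alpha,v)$ has a minimizer $x(\alpha,v)$ in it. As $(\alpha,v)\to(\alpha^0,0)$, any cluster point of these minimizers lies in $X(\alpha^0)\cap B$. Its value is at most $f(x^0,\alpha^0)$, because $x^0$ is a limit of feasible points. Hence $x(\alpha,v)\to x^0$. After shrinking $W$, the point $x(\alpha,v)$ is interior to $B$, and therefore stationary. ∎

**LEMMA 3.3.** (a) *Condition* (2.6) *implies* (C.1).

(b) *Assume* (C.1). *If $(x,\alpha)$ is near $(x^0,\alpha^0)$, $x\in X(\alpha)$ and $\nu\in N_{X(\alpha)}(x)$, then $\nu=Dg(x,\alpha)^*\lambda$ for some $\lambda\in N_Q(g(x,\alpha))$ with $\|\lambda\|\le\kappa\|\nu\|$.*

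*Proof.* (a) The graph of $N_Q$ is closed. So there is $\gamma>0$ such that $\|Dg(x,\alpha)^*\lambda\|\ge2\gamma\|\lambda\|$ for $\lambda\in N_Q(z)$ and $(x,\alpha,z)$ near $(x^0,\alpha^0,y^0)$.

Given $(x,\alpha)$ near $(x^0,\alpha^0)$, let $\hat x$ minimize $d_Q(g(\cdot,\alpha))+\gamma\|\cdot-x\|$ on a fixed ball $B$. Then $\|\hat x-x\|\le d_Q(g(x,\alpha))/\gamma$, so $\hat x$ is close to $x^0$. It remains to see that $\hat x$ is feasible.

If not, take $z\in\pi_Q(g(\hat x,\alpha))$, and let $\lambda\in N_Q(z)$ be the unit vector along $g(\hat x,\alpha)-z$. The point $\hat x$ also minimizes $\|g(\cdot,\alpha)-z\|+\gamma\|\cdot-x\|$ on $B$. This gives $\|Dg(\hat x,\alpha)^*\lambda\|\le\gamma$, a contradiction.

(b) By passage to the limit, it suffices to treat a regular normal $\nu$. Let $\varepsilon>0$. For $y$ near $x$, comparison with a point of $X(\alpha)$ nearest to $y$ gives

$$\langle\nu,y-x\rangle\le\varepsilon\|y-x\|+(\|\nu\|+\varepsilon)\,d_{X(\alpha)}(y).$$

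By (C.1), $x$ is then a local minimizer of

$$-\langle\nu,\cdot\rangle+\varepsilon\|\cdot-x\|+\kappa(\|\nu\|+\varepsilon)\,d_Q(g(\cdot,\alpha)).$$

The limiting subgradients of $d_Q$ at a point of $Q$ are the normals of length at most $1$. The sum and chain rules (Rockafellar and Wets (1998), 8.53, 10.6, 10.9) therefore give $\lambda\in N_Q(g(x,\alpha))$ with $\|\lambda\|\le\kappa(\|\nu\|+\varepsilon)$ and $\|\nu-Dg(x,\alpha)^*\lambda\|\le\varepsilon$. Let $\varepsilon\to0$. ∎

*Proof of Corollary 2.3.* (a) Take $f=\frac12\|x-x^0\|^2$, so that $\nu^0=0$. Condition (i) holds on either side of the equivalence. It implies that, for $(\alpha,v)$ near $(\alpha^0,0)$, the minimizers of $P(\alpha,v)$ in $B$ are the points of $\pi_{X(\alpha)}(x^0+v)$. The stated property of the projection thus means that $x^0$ is a Lipschitzian minimizer.

Under (ii), inequality (3.3) holds with $c=\frac14$ for small $\nu$. So (i)–(iii) are sufficient, by Lemma 3.2 and Theorem 2.1.

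Conversely, Theorem 2.1 gives (iii). For (ii) we use the following result of Federer (1959, Theorem 4.8(6)). If $A$ is closed, $x\in A$, and $\tau=\sup\{s\mid\pi_A(x+s\nu)=\{x\}\}$ is positive and finite, then $\pi_A$ is not single-valued on any neighborhood of $x+\tau\nu$.

Choose $\eta>0$, less than the radius of $B$, so that for $\alpha$ near $\alpha^0$ the projection on $A=X(\alpha)\cap B$ is single-valued on $\{z\mid\|z-x^0\|<2\eta\}$. Let $x\in A$ with $\|x-x^0\|<\eta$, and let $\nu$ be a unit proximal normal at $x$. Then $\tau>\eta$, so $x$ is nearest to $x+\eta\nu$. That is,
$$\langle\nu,y-x\rangle\le\|y-x\|^2/(2\eta)\quad\text{for all }y\in A.$$
This inequality passes to limiting normals, which proves (ii).

(b) Suppose that the projections differ by at most $\ell$. Let $\varphi$ and $\psi$ equal $\frac12\|\cdot\|^2$ on $C$ and $C'$ respectively, and $+\infty$ elsewhere. Then Proposition 2.2(a) applies for every $\delta$. As $\delta\to\infty$, the points $x'\in C'$ and $y'\in C$ in (2.5) stay bounded, and any cluster pair has $w=0$ and $t\le\ell$. Take $u=x'-x$.

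Conversely, let $x=\pi_C(z)$ and $y=\pi_{C'}(z)$, and let $u$ be as stated. Then $\langle z-x,y-u-x\rangle\le0$ and $\langle z-y,x+u-y\rangle\le0$. Adding, we get $\|y-x\|^2\le\langle y-x,u\rangle$, so $\|y-x\|\le\ell$. ∎

*Proof of Corollary 2.4.* We verify the hypotheses of Lemma 3.2. The first follows from (C.1) at $x=x^0$. By weak convexity, the normals to $Q$ near $y^0$ are regular, so their images under $Dg(x,\alpha)^*$ are regular normals to $X(\alpha)$. Hence points near $x^0$ which have a multiplier are stationary. In particular $\nu^0\in N_{X(\alpha^0)}(x^0)$.

Suppose that (3.3) holds for no $c>0$. Then there are $\alpha^k\to\alpha^0$, points $x^k\ne y^k$ of $X(\alpha^k)$ tending to $x^0$, and normals $\nu^k\to\nu^0$ at $x^k$ such that, with $r_k=\|y^k-x^k\|$,

$$f(y^k,\alpha^k)-f(x^k,\alpha^k)-\langle\nabla f(x^k,\alpha^k)+\nu^k,y^k-x^k\rangle<r_k^2/k.\tag{3.4}$$

Write $\nu^k=Dg(x^k,\alpha^k)^*\lambda^k$ as in Lemma 3.3(b). Along a subsequence, $(y^k-x^k)/r_k$ tends to a unit vector $h$, and $\lambda^k$ tends to a multiplier $\lambda$ at $x^0$ with $\|\lambda\|\le\kappa\|\nu^0\|$.

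Put $z_j^k=g_j(y^k,\alpha^k)-g_j(x^k,\alpha^k)$, so that $z^k_j/r_k\to Dg_jh$. Since $z^k_0=0$, we have $Dg_0h=0$. Let $H=D^2(f+\langle\lambda,g\rangle)(x^0,\alpha^0)$. Taylor's formula for $f+\langle\lambda^k,g\rangle$ transforms (3.4) into

$$\frac{r_k^2}2\langle Hh,h\rangle-\sum_{j=1}^p\langle\lambda_j^k,z_j^k\rangle\le o(r_k^2).\tag{3.5}$$

On the other hand, weak convexity gives

$$\langle\lambda_j^k,z_j^k\rangle\le\frac{\rho_j}2\|\lambda^k_j\|\,\|z_j^k\|^2,\qquad j=1,\dots,p.\tag{3.6}$$

By (3.6), each term of the sum in (3.5) is bounded above by $O(r_k^2)$. By (3.5), each is then also bounded below by $-O(r_k^2)$. Dividing by $r_k$, we get $\langle\lambda_j,Dg_jh\rangle=0$ for every $j$. Finally, inserting (3.6) in (3.5) and dividing by $r_k^2$ gives

$$\langle Hh,h\rangle\le\sum_{j=1}^p\rho_j\|\lambda_j\|\,\|Dg_jh\|^2,$$

contrary to (C.2).

Lemma 3.2 thus applies. Lemma 3.3(b) provides a multiplier at $x(\alpha,v)$, and Theorem 2.1 gives the last assertion. ∎

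*Proof of Corollary 2.5.* Conditions (i) and (ii) imply (2.6), hence (C.1). We claim that, uniformly for $z\in Q$ near $y^0$ and small $s\in\mathbb R^q$,

$$d_Q(z+V(z)s)=O(\|s\|^2).\tag{3.7}$$

Let $\zeta$ solve $\zeta'=V(\zeta)s$ on $[0,1]$ with $\zeta(0)=z$. The function $\omega=d_Q(\zeta)^2$ is Lipschitzian. At a time where it is differentiable, take $\hat\zeta\in\pi_Q(\zeta)$. Since $\zeta-\hat\zeta\in N_Q(\hat\zeta)$, condition (i) gives

$$\omega'=2\langle\zeta-\hat\zeta,V(\zeta)s\rangle=2\langle\zeta-\hat\zeta,(V(\zeta)-V(\hat\zeta))s\rangle\le\text{const}\cdot\omega .$$

As $\omega(0)=0$, Gronwall's lemma yields $\zeta(1)\in Q$. Since $\zeta(1)=z+V(z)s+O(\|s\|^2)$, the claim follows.

Let $x,y,\alpha,\beta$ be as in Definition 2. By (ii), there are $u$ and $s$, both of norm $O(d)$, such that

$$g(x,\beta)-g(x,\alpha)+Dg(x,\alpha)u=V(g(x,\alpha))s .$$

The mapping $g(\cdot,\beta)-g(\cdot,\alpha)$ is $Ld$-Lipschitzian near $x^0$, and $Dg$ and $V$ are Lipschitzian. Hence

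$$g(x+u,\beta)=g(x,\alpha)+V(g(x,\alpha))s+O(d^2),$$
$$g(y-u,\alpha)=g(y,\beta)-V(g(y,\beta))s+O(d(r+d)).$$

Now (3.7) gives (2.7), and so the exchange property holds.

Under (B.2), Theorem 2.1 shows that $x=x(\alpha,v)$ is Lipschitzian, and Lemma 3.3(b) provides a multiplier $\lambda$. The matrix $S=[Dg(x,\alpha),V(g(x,\alpha))]$ has rank $m$, and any multiplier satisfies $S^*\lambda=(v-\nabla f(x,\alpha),0)$. Thus

$$\lambda=(SS^*)^{-1}Dg(x,\alpha)\,(v-\nabla f(x,\alpha)),$$

which is unique and Lipschitzian in $(\alpha,v)$. ∎

*Proof of Corollary 2.6.* By Corollary 2.3(a), it is enough to show that the projection is single-valued and Lipschitzian. We combine the monotonicity estimate of Cornet and Vial with a reduction to independent vectors, of the kind used for linear programs by Cook, Gerards, Schrijver and Tardos (1986).

Let $\eta>0$, to be fixed below, and let $(z,\alpha)$ and $(z',\beta)$ be close to $(x^0,\alpha^0)$. By (C.1), the sets $\pi_{X(\alpha)}(z)$ and $\pi_{X(\beta)}(z')$ are nonempty and close to $x^0$. Take any $x$ in the first and any $y$ in the second, and put

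$$A=Dg(x,\alpha),\qquad e=g(y,\beta)-g(x,\alpha).$$

If the neighborhoods are small enough, Lemma 3.3(b) gives $\lambda\in N_Q(g(x,\alpha))$ and $\lambda'\in N_Q(g(y,\beta))$, of norm at most $\eta$, with

$$z-x=A^*\lambda,\qquad z'-y=Dg(y,\beta)^*\lambda'.$$

Decompose $\lambda'$ and $\lambda$ along $G$. This gives $\lambda'-\lambda=\sum c_i\sigma_i$, where $\sigma_i\in G\cup(-G)$, $c_i\ge0$ and $\sum c_i\le2M\eta$. By (2.1), each of these vectors separately satisfies

$$\langle\sigma_i,e\rangle\ge-\frac\rho2\|e\|^2\ge-\frac\rho2L^2(r+d)^2.\tag{3.8}$$

Consider the linear program which minimizes $\sum\hat c_i$ subject to $\hat c\ge0$ and $\sum\hat c_iA^*\sigma_i=A^*(\lambda'-\lambda)$. Take a basic optimal solution and put $\sigma=\sum\hat c_i\sigma_i$. Then $\sum\hat c_i\le2M\eta$, and the vectors $A^*\sigma_i$ with $\hat c_i>0$ are independent. So (C.3) provides $u$, with $\|u\|\le Kd$, such that

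$$\langle\sigma,g(x,\beta)-g(x,\alpha)\rangle=-\langle A^*\sigma,u\rangle .$$

If $\hat c=0$, we take $u=0$. Since $\|g(y,\beta)-g(x,\beta)-A(y-x)\|\le L(r+d)^2$, we deduce from (3.8) that

$$-\rho M\eta L^2(r+d)^2\le\langle\sigma,e\rangle\le\langle A^*\sigma,y-x-u\rangle+2M\eta L(r+d)^2.\tag{3.9}$$

Moreover,

$$A^*\sigma=A^*(\lambda'-\lambda)=-(y-x)+(z'-z)+(A-Dg(y,\beta))^*\lambda',$$

and the last term has norm at most $L\eta(r+d)$. Substitution in (3.9) gives

$$r^2\le Kdr+\|z'-z\|(r+Kd)+C\eta(r+d)^2,$$

where $C$ depends only on $K,L,M,\rho$. Fix $\eta$ so that $C\eta\le\frac14$. Then

$$\tfrac12r^2\le(Kd+\|z'-z\|)\,r+Kd\|z'-z\|+\tfrac12d^2 .$$

Hence $r$ is at most a constant times $d+\|z'-z\|$. This proves that the projection is single-valued and Lipschitzian. The exchange property follows, and Theorem 2.1 gives the last assertion. ∎
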